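# On the Coupling Number of Multilevel Best Linear Unbiased Estimators for Models with a Random Convergence Order

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how many models a multilevel linear estimator must evaluate at the same input. We study hierarchies in which level $\ell$ costs $R^{2\ell}$ and the error decays geometrically with a random ratio spread over an interval $[0,b]$. Under a nondegeneracy assumption, and for real-valued sample numbers, we determine the variance of the sample allocation optimal best linear unbiased estimator for every coupling number $\kappa\ge2$, up to factors polynomial in the finest level $L$. For the monomial benchmark with these costs there is a sharp threshold at $\kappa=\frac{R-1}{R+1}L$. Coupling any smaller fraction of the models increases the variance by an exponential factor. For $1/R<b<1$ we also find the worst-case complexity exponent of linear estimators for the mean of the limiting model, both for bounded and for unrestricted coupling. All fixed $\kappa\ge2$ share one exponent, a ratio of elliptic integrals, and unrestricted coupling gives a strictly smaller one.

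**Key words.** Uncertainty quantification, multilevel Monte Carlo, best linear unbiased estimator, coupling number, incomplete polynomials, harmonic measure

**AMS subject classifications.** 65C05, 62J05, 41A17, 30C85

## 1. Introduction

Many computations in uncertainty quantification ask for the mean of an output that can only be sampled through a hierarchy of discretizations. Multilevel Monte Carlo (MLMC) [2, 5] evaluates two neighboring levels at the same random input. The multilevel best linear unbiased estimator of Schaden and Ullmann [13] may evaluate any group of levels at the same input. Optimizing over groups, weights and sample numbers gives their sample allocation optimal estimator (SAOB). If groups may contain at most $\kappa$ models, the estimator is called SAOB,$\kappa$, and $\kappa$ is its *coupling number*.

A small coupling number is attractive. The allocation problem then has polynomial size, and only small blocks of the covariance matrix are inverted. The available evidence also suggests that little is lost. In the six-level experiment of [13, Subsection 6.3], the restrictions $\kappa=2,3,4$ raise the cost by about 35%, 3% and 0.7%; see also [3, Remark 2.6]. The complexity bounds for the SAOB in [14] rest on error expansions with finitely many deterministic exponents, and they are already attained with a fixed coupling number. The multilevel Richardson–Romberg estimator [10] uses only pairs. We are not aware of published work that determines how $\kappa$ has to grow with the number of levels.

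We answer this question for hierarchies with a *random* convergence order. Such orders arise naturally. For instance, the singular exponent at a cross point of a piecewise constant diffusion coefficient depends on the values of that coefficient [8]. An order $\lambda(\omega)$ contributes a term $AX^\ell$ with $X=2^{-\lambda}$ to the error on a mesh of width $2^{-\ell}$. The monomial example of [7] and [13, Subsection 6.1], whose models are the powers of a uniform random variable, is the simplest family of this form.

Our approach is to identify level $\ell$ with the monomial $x^\ell$. A weighted group of $\kappa$ models becomes a polynomial with $\kappa$ terms, and an estimator becomes a sum of such polynomials. A small variance forces the summands to be small on the range of $X$. Polynomials with few terms grow slowly outside this range, and this yields lower bounds.

The tools come from approximation theory. We use growth estimates for incomplete polynomials [9, 12], Smith's comparison argument for Descartes systems [15], Chebyshev acceleration [6], and the two-constants analysis of analytic extrapolation [4, 16]. The new part is the determination of the cheapest decompositions into sparse polynomials, and through them of the variance and the complexity.

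Let level $\ell$ cost $R^{2\ell}$ with $R>1$, and let $X$ range over $[0,b]$. We prove the following.

(i) Under Assumption 2.1, with real-valued sample numbers and $\kappa\ge2$, the product of cost and variance of SAOB,$\kappa$ for the mean of level $L$ equals $\max\{1,bG(\kappa/L)\}^{2L}$ up to factors polynomial in $L$, where
$$G(\theta):=\sup_{Q\ge1}\frac{(RQ+1)^2}{R(Q+1)^2\,Q^{\theta}}.\tag{1.1}$$
The function $G$ decreases strictly up to $\theta=(R-1)/(R+1)$ and is constant afterwards.

(ii) Let $1/R<b<1$, and consider linear estimators for the mean of the limiting model with worst-case root mean square error (RMSE) $\varepsilon$ on the class (4.1). We find the exact complexity exponent for $2\le\kappa=o(\log\varepsilon^{-1})$ and for unrestricted $\kappa$. The second is strictly smaller.

(iii) In the setting of (ii), if $b(R+1)^2\ge4R$, we find to leading order the smallest coupling number that gives the unrestricted exponent.

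Section 2 introduces the estimators and the models. Section 3 proves (i), and Section 4 proves (ii) and (iii). Section 5 compares the rates with those of other estimators, and Section 6 concludes.

## 2. Coupled estimators and sparse polynomials

Let $Z_0,Z_1,\dots$ be square integrable random variables. One evaluation of $Z_\ell$ costs $R^{2\ell}$, where $R>1$. The letters $c$ and $q$ denote positive constants that may change between occurrences. They never depend on a level, on $\kappa$, or on $\varepsilon$.

### 2.1. Definition of the estimators

For a nonzero real polynomial $P=\sum_\ell p_\ell x^\ell$ we set
$$Z[P]:=\sum_\ell p_\ell Z_\ell,\qquad \sigma(P)^2:=\operatorname{Var}(Z[P]),\qquad W(P):=\sum_{\ell:\,p_\ell\ne0}R^{2\ell}.$$
Then $R^{2\deg P}\le W(P)\le cR^{2\deg P}$. Let $\mathcal P_\kappa$ be the set of real polynomials with at most $\kappa$ nonzero coefficients. A linear estimator with coupling number $\kappa$ has the form
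$$\widehat\mu=\sum_{k}\frac1{m_k}\sum_{i=1}^{m_k}Z[P_k](\omega_i^k),\qquad P_k\in\mathcal P_\kappa,\tag{2.1}$$
with finitely many independent inputs $\omega_i^k$. Zero polynomials are always omitted. The variance of $\widehat\mu$ is $\sum_k\sigma(P_k)^2/m_k$, its cost is $\sum_km_kW(P_k)$, and its mean is $\mathbb E[Z[F]]$ with $F:=\sum_kP_k$. It is unbiased for $\mathbb E[Z_L]$, whatever the means of the models, exactly if $F=x^L$.

Let $V(L,\kappa)$ be the product of cost and variance of SAOB,$\kappa$ for $\mathbb E[Z_L]$, based on $Z_0,\dots,Z_L$ and with real-valued sample numbers as in [13, Subsection 3.2]. Optimizing over the $m_k$ by the Cauchy–Schwarz inequality (see [14, Lemma 2.2]) gives
$$V(L,\kappa)^{1/2}=\inf\Big\{\sum_kW(P_k)^{1/2}\sigma(P_k)\ :\ \sum_kP_k=x^L,\ P_k\in\mathcal P_\kappa,\ \deg P_k\le L\Big\}.\tag{2.2}$$
The unrestricted SAOB corresponds to $V(L,\infty)=V(L,L+1)$.

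### 2.2. Classical tools

Let $\|P\|_{[0,b]}$ be the maximum norm on $[0,b]$, and abbreviate $\|P\|:=\|P\|_{[0,1]}$. The function
$$J(\zeta):=\frac{(\zeta+1)^2}{4\zeta}$$
maps the unit circle onto $[0,1]$ and increases on $[1,\infty)$. We use Nikolskii's inequality, Müntz's distance formula and Bernstein's growth estimate (see [1]):
$$\|P\|_{[0,b]}^2\le(1+\deg P)^2\,\frac1b\int_0^bP^2\,dx,\tag{2.3}$$
$$\operatorname{dist}_{L^2(0,1)}\big(x^n,\operatorname{span}\{x^j:j\in S\}\big)=\frac1{\sqrt{2n+1}}\prod_{j\in S}\frac{|n-j|}{n+j+1},\tag{2.4}$$
$$|P(J(\zeta))|\le|\zeta|^{\deg P}\|P\|\qquad\text{for }|\zeta|\ge1.\tag{2.5}$$

By Descartes' rule, a nonzero polynomial whose exponents lie in a set of size $k$ has at most $k-1$ positive zeros, counted with multiplicity. If it has $k-1$ of them, then its $k$ coefficients are nonzero and alternate in sign.

Finally, we use the two-constants theorem [11, Section 4.3]. Suppose that a bounded analytic function has modulus at most $M_1$ on one part of the boundary of its domain and at most $M_0$ on the rest. Then its modulus is at most $M_0^{1-u}M_1^u$, where $u$ is the harmonic measure of the first part.

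### 2.3. Models with a random convergence order

If $Z_\ell=Z+AX^\ell$, then $Z[P]=P(1)Z+AP(X)$. For $0<b\le1$ this suggests the norm
$$\|P\|_*:=\max\{|P(1)|,\ \|P\|_{[0,b]}\}.$$

**Assumption 2.1.** There are $c,q>0$ such that all nonzero real polynomials satisfy
$$c^{-1}(1+\deg P)^{-q}\|P\|_*\le\sigma(P)\le c\,(1+\deg P)^{q}\|P\|_*.$$

**Example 2.2 (Random order).** Let $Z_\ell=Z+AX^\ell$ with $Z,A,X$ independent. Suppose that $Z$ and $A$ have finite positive variances, and that $X$ takes values in $[0,b]$ with a density bounded away from zero there. Then
$$\sigma(P)^2\ge P(1)^2\operatorname{Var}(Z)+\operatorname{Var}(A)\,\mathbb E[P(X)^2],$$
and $\sigma(P)\le c\|P\|_*$. Assumption 2.1 follows from (2.3).

**Example 2.3 (Monomial example).** Let $X\sim U(0,b)$, and let $v$ be a polynomial of degree at most $n$ with $v(0)=0$. Markov's inequality and (2.3) give
$$\|v/x\|_{[0,b]}\le\|v'\|_{[0,b]}\le\frac{2n^2}{b}\big\|v-\mathbb E[v(X)]\big\|_{[0,b]}\le c\,n^3\operatorname{Var}(v(X))^{1/2}.\tag{2.6}$$
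Taking $b=1$ and $v=xP$ shows that $Z_\ell=X^{\ell+1}$ satisfies Assumption 2.1. This is the monomial example, with levels counted from zero and equipped here with geometric costs.

**Example 2.4 (A load of random roughness).** Let $X\sim U(0,b)$ with $b<1$ and $Y\sim U(0,1)$ be independent. With the Rademacher functions $r_j(t)=\operatorname{sign}\sin(2^{j+1}\pi t)$, set $f=Yr_0+\sum_{j\ge1}X^{j/2}r_j$. Consider the Poisson problem
$$\int_0^1u'\phi'\,dt=\int_0^1f\phi'\,dt\qquad\text{for all }\phi\in H_0^1(0,1).$$
The derivative of the linear finite element solution $u_\ell\in H_0^1(0,1)$ with mesh width $2^{-\ell-1}$ is the part of the series with $j\le\ell$. Its energy is therefore
$$Z_\ell:=\int_0^1(u_\ell')^2\,dt=Y^2+\frac{X(1-X^\ell)}{1-X}.$$
Hence $Z[P]=P(1)Y^2+v(X)$ with the polynomial $v=x(P(1)-P)/(1-x)$. Independence and (2.6) give Assumption 2.1. Here the natural cost parameter is $R=\sqrt2$.

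For a family of polynomials $(P_k)$ we write throughout
$$N:=\sum_kR^{\deg P_k}\|P_k\|_*.\tag{2.7}$$

## 3. Variance for a given coupling number

Set $g(Q):=J(RQ)/J(Q)$, so that (1.1) reads $G(\theta)=\sup_{Q\ge1}g(Q)Q^{-\theta}$. We show that this expression governs both a lower and an upper bound for (2.2).

### 3.1. Growth of sparse polynomials

The first step of the next proof is the maximum principle argument for incomplete polynomials [9]. The second follows the idea of [15].

**Lemma 3.1.** *Let $P\in\mathcal P_\kappa$ have degree $n$, and let $s>Q\ge1$. Then*
$$\big|P\big(J(s)/J(Q)\big)\big|\le(s/Q)^n\,Q^{\kappa-1}\,\|P\|.\tag{3.1}$$

*Proof.* We may assume $\kappa\le n+1$. Put $\nu:=n-\kappa+1$ and $z:=J(s)/J(Q)>1$.

First suppose that all exponents of $P$ lie in $S_*:=\{\nu,\dots,n\}$. Define
$$\tau:=\frac{Qs-1}{s-Q}\ge1,\qquad\psi(\zeta):=\frac{(\zeta+\tau)(\tau\zeta+1)}{(1+\tau)^2\zeta}.$$
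Direct calculation gives $\frac{\tau s+1}{s+\tau}=Q$ and $\frac{s+\tau}{1+\tau}=\frac{s+1}{Q+1}$, and hence $\psi(s)=z$. For $|\zeta|=1$ we have $\psi(\zeta)=|\zeta+\tau|^2/(1+\tau)^2\in[0,1]$ and $|\tau\zeta+1|=|\zeta+\tau|$. Since $x^\nu$ divides $P$, the function
$$P(\psi(\zeta))\,\zeta^{-n}\Big(\frac{\tau\zeta+1}{\zeta+\tau}\Big)^{\nu}$$
is a polynomial in $1/\zeta$. Its modulus is at most $\|P\|$ on the unit circle, and therefore also at $\zeta=s$. This is (3.1).

It remains to treat general exponents when $\nu\ge1$. Let $H$ be the Chebyshev polynomial on $[0,1]$ for the exponents $S_*$ (see [1, 12]). It satisfies $\|H\|=1$ and $H(x_i)=(-1)^{\kappa-i}$ at certain nodes $0<x_1<\dots<x_\kappa\le1$. For each $S\subseteq\{0,\dots,n\}$ of size $\kappa$, Descartes' rule gives a unique polynomial $H_S$ with exponents in $S$ and the same values at the nodes. In particular, $H_{S_*}=H$.

The Lagrange basis function for $x_i$ with exponents in $S$ has simple zeros at the other nodes and no further positive zeros. Its sign at $z$ is thus $(-1)^{\kappa-i}$. If $S$ contains the exponents of $P$, it follows that
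$$|P(z)|\le\|P\|\,H_S(z).\tag{3.2}$$
Moreover, each $H_S$ has $\kappa-1$ zeros in $(x_1,x_\kappa)$ and is positive at $x_\kappa$. Its coefficients therefore alternate, and the leading one is positive.

If $S\ne S_*$, choose $j\in S$ with $j<n$ and $j+1\notin S$. Let $S'$ be obtained by replacing $j$ with $j+1$, and set $D:=H_{S'}-H_S$. The coefficient of $x^{j+1}$ in $D$ is that of $H_{S'}$, so it is nonzero with sign $(-1)^{\#\{i\in S:\,i>j+1\}}$. The polynomial $D$ has exponents in $S\cup\{j+1\}$ and vanishes at all $\kappa$ nodes. Hence its coefficients alternate, its leading coefficient is positive, and it has no zero beyond $x_\kappa$. We conclude that $D(z)>0$.

Finitely many replacements lead to $S_*$, so $H_S(z)\le H(z)$. Now combine (3.2) with the first part of the proof, applied to $H$. ∎

### 3.2. Groups of consecutive models

For the upper bound we regress the target on a sliding window of levels and telescope the residuals.

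**Lemma 3.2.** *Let $n\ge0$ and $\kappa\ge2$. There are polynomials $U_{n,0},\dots,U_{n,n}$ with sum $x^n$ such that the exponents of $U_{n,\ell}$ lie in $[\ell-\kappa+2,\ell]$ and*
$$\sum_{\ell=0}^nR^\ell\|U_{n,\ell}\|\le16(n+1)^5\sup_{Q\ge1}g(Q)^nQ^{-\kappa}.$$

*Proof.* For $0\le\ell\le n$ put $\nu_\ell:=\max\{0,\ell-\kappa+2\}$. Let $E_\ell$ be $x^n$ minus its $L^2(0,1)$-projection onto $\operatorname{span}\{x^j:\nu_\ell\le j<\ell\}$, and let $E_{n+1}:=0$. Since $E_0=x^n$, the polynomials $U_{n,\ell}:=E_\ell-E_{\ell+1}$ have the required sum and exponents.

Fix $\ell\le n$, and write $\nu=\nu_\ell$ and $B_j:=\binom{2n}{n+j}$. Since $B_{j+1}/B_j=(n-j)/(n+j+1)$, formulas (2.3) and (2.4) give
$$\|E_\ell\|\le(n+1)B_\ell/B_\nu.$$
We estimate this quotient with the identity $\sum_{|j|\le n}B_js^j=(4J(s))^n$.

Choose $Q=1$ if $\nu=0$, and $Q=(n+\nu)/(n-\nu+1)$ otherwise. Then $1\le Q\le2n+1$, and the log-concave sequence $B_jQ^j$ is maximal at $j=\nu$. Consequently
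$$B_\nu Q^\nu\ge\frac{(4J(Q))^n}{2n+1},\qquad B_\ell(RQ)^\ell\le(4J(RQ))^n.$$
Either $Q=1$ or $\ell-\nu=\kappa-2$. In both cases
$$R^\ell B_\ell/B_\nu\le(2n+1)\,g(Q)^nQ^{2-\kappa}\le(2n+1)^3g(Q)^nQ^{-\kappa}.$$
The claim follows from $\sum_\ell R^\ell\|U_{n,\ell}\|\le2\sum_\ell R^\ell\|E_\ell\|$. ∎

### 3.3. The threshold

**Lemma 3.3 (Properties of $G$).** *Let $\theta_*:=(R-1)/(R+1)$. The function $G$ is continuous on $[0,\infty)$. It decreases strictly on $[0,\theta_*]$ from $G(0)=R$ to $J(R)$, and it equals $J(R)$ on $[\theta_*,\infty)$.*

*Proof.* The function $g$ increases from $g(1)=J(R)$ to the limit $R$, and
$$\frac{d\log g}{d\log Q}=\frac{2(R-1)}{RQ+R+1+1/Q}.$$
This derivative decreases strictly from $\theta_*$ to $0$ on $[1,\infty)$. The supremum in (1.1) is thus attained at $Q=1$ if $\theta\ge\theta_*$, and at a unique $Q>1$ if $0<\theta<\theta_*$. This gives the stated values and the strict monotonicity. As a finite supremum of continuous convex functions of $\theta$, the function $G$ is convex and lower semicontinuous, hence continuous. ∎

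**Theorem 3.4 (Variance of SAOB,$\kappa$).** *Under Assumption 2.1 there are $c,q>0$ such that, for all $L\ge1$ and $\kappa\ge2$,*
$$c^{-1}L^{-q}\le\frac{V(L,\kappa)}{\max\{1,\,bG(\kappa/L)\}^{2L}}\le cL^q.$$
*Groups of consecutive models suffice for the upper bound.*

*Proof.* Let $x^L=\sum_kP_k$ be admissible in (2.2). Evaluation at $x=1$ gives $N\ge1$. Next we evaluate at $x=bg(Q)$ and apply Lemma 3.1 with $s=RQ$ to each polynomial $P_k(b\,\cdot)$. This gives
$$(bg(Q))^L\le\sum_k|P_k(bg(Q))|\le Q^\kappa N\qquad\text{for all }Q\ge1.$$
Hence $N\ge\max\{1,bG(\kappa/L)\}^L$, and Assumption 2.1 yields the lower bound.

For the upper bound we use Lemma 3.2 to write
$$x^L=1+\sum_{n=0}^{L-1}(x-1)x^n=1+\sum_{n=0}^{L-1}\sum_{\ell=0}^nb^n(x-1)\,U_{n,\ell}(x/b).$$
The summand with index $(n,\ell)$ uses at most $\kappa$ consecutive exponents and has degree at most $\ell+1\le L$. It vanishes at $1$, so its $*$-norm is at most $b^n\|U_{n,\ell}\|$. For $n\le L$ we have $Q^{-\kappa}\le Q^{-\kappa n/L}$, and thus $\sup_Qg(Q)^nQ^{-\kappa}\le G(\kappa/L)^n$. With Assumption 2.1 we obtain
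$$V(L,\kappa)^{1/2}\le c\sum_{n=0}^{L-1}(n+1)^q\big(bG(\kappa/L)\big)^n,\tag{3.3}$$
which completes the proof. ∎

**Corollary 3.5 (Required coupling number).** *Suppose that Assumption 2.1 holds, and let $\kappa_L\ge2$ with $\kappa_L/L\to\theta$.*

*(i) Let $bJ(R)\ge1$. Then $V(L,\kappa_L)/V(L,\infty)$ grows exponentially if $\theta<\theta_*$. It is bounded by a polynomial in $L$ if $\kappa_L\ge\theta_*L$.*

*(ii) Let $bJ(R)<1<bR$, and define $\theta_b\in(0,\theta_*)$ by $bG(\theta_b)=1$. Then $V(L,\kappa_L)$ grows exponentially if $\theta<\theta_b$, and it is bounded if $\theta>\theta_b$.*

*Proof.* Combine Theorem 3.4 with Lemma 3.3. Boundedness in (ii) follows from (3.3). ∎

The monomial example always falls under (i). With costs $4^\ell$, the quantity $V$ grows like $4^{L+o(L)}$ for every $2\le\kappa=o(L)$, and like $(81/64)^{L+o(L)}$ without restriction. One third of the models must be coupled to reach the smaller rate, and one third suffices.

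## 4. Complexity for a given coupling number

We now estimate the mean of the limit $Z$ with integer sample numbers. The polynomial $F=\sum_kP_k$ is no longer prescribed. It can be chosen to reduce the bias, which improves the complexity even for $\kappa=2$. Throughout this section we assume $1/R<b<1$ and write $y:=1/b\in(1,R)$.

### 4.1. Worst-case cost

Let $\mathcal H_b$ be the class of all hierarchies
$$Z_\ell=Z+\sum_iA_iX_i^\ell,\qquad\|Z\|_{L^2}\le1,\quad\sum_i\|A_i\|_{L^2}\le1,\quad0\le X_i\le b.\tag{4.1}$$
The number of terms and the dependence between the random variables are arbitrary. Let $\operatorname{Cost}(\varepsilon,\kappa)$ be the infimum of the costs of all estimators (2.1) whose RMSE for $\mathbb E[Z]$ is at most $\varepsilon$ on the whole class $\mathcal H_b$.

**Lemma 4.1.** *Let $F=\sum_kP_k$, and let $N$ be given by (2.7).*

*(i) If $F(1)=1$ and $\|F\|_{[0,b]}\le\varepsilon/2$, then suitable integers $m_k$ give RMSE at most $\varepsilon$ on $\mathcal H_b$ at a cost of at most $c\big(\varepsilon^{-2}N^2+\sum_kR^{2\deg P_k}\big)$.*

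*(ii) If the estimator (2.1) has cost $C$ and RMSE at most $\varepsilon$ on $\mathcal H_b$, then*
$$|F(1)-1|\le2\varepsilon,\qquad\|F\|_{[0,b]}\le2\varepsilon,\qquad N/\varepsilon\le c\sqrt C\,(1+\log C).$$

*Proof.* (i) By (4.1), $\|Z[P]-P(1)Z\|_{L^2}\le\|P\|_{[0,b]}$. Hence the bias is at most $\varepsilon/2$, and $\sigma(P)\le2\|P\|_*$. The choice $m_k=\lceil8\varepsilon^{-2}N\|P_k\|_*R^{-\deg P_k}\rceil$ gives variance at most $\varepsilon^2/2$ at the stated cost.

(ii) Let $\xi,\xi'$ be symmetric random signs and $X\sim U(0,b)$, all independent. For $t,t'\in\{0,1\}$ and $x\in[0,b]$, the hierarchy
$$Z=\tfrac12(\xi+t),\qquad Z_\ell=Z+\tfrac12\xi'X^\ell+\tfrac12t'x^\ell\tag{4.2}$$
belongs to $\mathcal H_b$. The bias is $\frac12\big(t(F(1)-1)+t'F(x)\big)$, which gives the first two claims. By (2.3), $\|P\|_*\le2(1+\deg P)\sigma(P)$. The Cauchy–Schwarz inequality gives $\sum_kR^{\deg P_k}\sigma(P_k)\le\varepsilon\sqrt C$. Since $R^{2\deg P_k}\le C$ for every $k$, the last claim follows. ∎

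**Remark 4.2 (Relation to the SAOB).** All hierarchies (4.2) have the same positive definite covariance matrices. Our lower bounds therefore hold even if the covariance is known, and they apply to SAOB,$\kappa$ with any target combination of model means. Conversely, for a positive definite covariance, SAOB,$\kappa$ with target $\mathbb E[Z[F]]$ has the same bias as (2.1) and no larger variance at the same budget [14, Remark 3.2]. It thus inherits our upper bounds.

### 4.2. Sparse polynomials in the complex plane

**Lemma 4.3.** *(i) For $1<r<R$ there is $c\ge1$ such that, for all $\kappa$ and all $P\in\mathcal P_\kappa$,*
$$\max_{|z|\le r}|P(z)|\le c^\kappa R^{\deg P}\|P\|.$$

*(ii) For $0<\delta<1$ there is $Q>1$ such that, for all $\kappa$ and all $P\in\mathcal P_\kappa$,*
$$\max_{|\zeta|=RQ}|P(J(\zeta))|\le Q^{\kappa/(1-\delta)}R^{\deg P}\|P\|.$$

*Proof.* Let $n=\deg P$, and normalize so that $\|P\|=1$.

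(i) Let $S$ be the set of exponents of $P$, with $|S|=k+1\le\kappa$, and fix $j\in S$. The $m$th smallest distance from $j$ to another element of $S$ is at least $m/2$. By (2.4), for every $0<t\le1$,
$$|p_j|\le\sqrt{2j+1}\prod_{i\in S\setminus\{j\}}\frac{i+j+1}{|i-j|}\le\sqrt{2n+1}\,\frac{(4n)^k}{k!}\le\sqrt{2n+1}\,(4/t)^\kappa e^{tn}.$$
Choose $t$ with $re^t<R$ and sum $|p_j|r^j$ over $j\le n$.

(ii) If $(1-\delta)n\le\kappa$, the claim holds for every $Q\ge1$ by (2.5). So let $\kappa<(1-\delta)n$. The function $v(\zeta):=\zeta^{-n}P(J(\zeta))$ is analytic and bounded by one on $\Omega:=\{|\zeta|>1\}\cup\{\infty\}$.

For $\zeta\in[2,3]$ and small $t>0$, define $s\ge\zeta$ by $J(s)=J(\zeta)J(e^t)$. Since $J(e^t)=1+O(t^2)$, we have $s=\zeta(1+O(t^2))$ uniformly in $\zeta$. Lemma 3.1, applied with the parameters $s$ and $e^t$, gives
$$|v(\zeta)|\le(s/\zeta)^ne^{-t(n-\kappa)}\le\exp\big(n(O(t^2)-\delta t)\big).$$
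Fixing $t$ small enough, we obtain $|v|\le e^{-an}$ on $[2,3]$ with $a=a(\delta)>0$.

The harmonic measure of $[2,3]$ in $\Omega\setminus[2,3]$, extended by one on the segment, is continuous and positive on $\Omega$. It is therefore at least some $h>0$ on the compact set $\{|\zeta|\ge R\}\cup\{\infty\}$. The two-constants theorem gives $|v|\le e^{-ahn}$ on this set. With $Q:=e^{ah}$ we get $|P(J(\zeta))|\le R^n$ for $|\zeta|=RQ$. ∎

### 4.3. Complexity exponents

Let $\rho:=(1+\sqrt{1-b})^2/b$, so that $J(\rho)=y$. Define
$$n_\varepsilon:=\frac{\log\varepsilon^{-1}}{\log\rho},\qquad I(t):=\int_1^t\frac{dx}{\sqrt{x(x-1)(R^2-x)}},$$
and the three exponents
$$\chi_{\rm ML}:=\frac{2\log R}{\log y},\qquad\chi_2:=\frac{2I(R)}{I(y)},\qquad\chi_\infty:=2\max\Big\{1,\frac{\log R}{\log\rho}\Big\}.\tag{4.3}$$
The first is the exponent that the MLMC complexity theorem [2] gives on $\mathcal H_b$. For $r>1$, let $u_r$ be the harmonic measure of the circle $|z|=r$ in the slit disc $\{|z|<r\}\setminus[0,1]$.

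**Lemma 4.4.** *We have $\chi_2=2/u_R(y)$ and $\chi_\infty<\chi_2<\chi_{\rm ML}$.*

*Proof.* Reflection in the circle extends $u_R$ to a bounded harmonic function on $\mathbb C\setminus([0,1]\cup[R^2,\infty))$, with values $0$ and $2$ on the two slits. The Schwarz–Christoffel integral $I$ maps the upper half-plane onto a rectangle and the slits onto its vertical sides. The even extension of $\operatorname{Re}I$ is thus bounded and harmonic on the same domain, zero on $[0,1]$, and constant on $[R^2,\infty)$. It is therefore a multiple of $u_R$. Since $u_R(R)=1$, we get $u_R(y)=I(y)/I(R)$.

The derivative of $I(x)$ with respect to $\log x$ is $(R^2+1-x-R^2/x)^{-1/2}$, which decreases strictly on $(1,R)$. Hence $\chi_2<\chi_{\rm ML}$.

Next, $\log J^{-1}(t)=\int_1^t(x(x-1))^{-1/2}dx$, where $J^{-1}$ is the inverse on $[1,\infty)$. The remaining factor $(R^2-x)^{-1/2}$ in the integrand of $I$ is increasing. Using $J(R)<R$, we find
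$$\frac{I(R)}{I(y)}>\frac{\log J^{-1}(R)}{\log\rho}>\frac{\log R}{\log\rho}.$$
Together with $I(R)>I(y)$, this gives $\chi_2>\chi_\infty$. ∎

**Theorem 4.5 (Complexity).** *Let $1/R<b<1$ and $\kappa=\kappa(\varepsilon)\ge2$. The following statements hold as $\varepsilon\to0$.*

*(i) If $\kappa=o(n_\varepsilon)$, then $\operatorname{Cost}(\varepsilon,\kappa)=\varepsilon^{-\chi_2+o(1)}$.*

*(ii) If $\liminf\kappa/n_\varepsilon\ge1$, then $\operatorname{Cost}(\varepsilon,\kappa)=\varepsilon^{-\chi_\infty+o(1)}$. If $R<\rho$, then $\operatorname{Cost}(\varepsilon,\infty)=O(\varepsilon^{-2})$.*

*(iii) If $R\ge\rho$ and $\limsup\kappa/n_\varepsilon<1$, then there is $\chi>\chi_\infty$ such that $\operatorname{Cost}(\varepsilon,\kappa)\ge\varepsilon^{-\chi}$ for all small $\varepsilon$.*

*Proof. Lower bounds.* Take an admissible estimator with $\varepsilon\le1/4$, and put $f(z):=F(bz)=\sum_kP_k(bz)$. Lemma 4.1(ii) gives $|f(y)|\ge1/2$ and $\|f\|\le2\varepsilon$. It also shows that a bound $N/\varepsilon\ge\varepsilon^{-\chi/2+o(1)}$ implies a cost of at least $\varepsilon^{-\chi+o(1)}$.

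For (i), fix $y<r<R$. Lemma 4.3(i) gives $|f|\le c^\kappa N$ on $|z|=r$. The two-constants theorem at the point $y$ yields
$$\frac{c^\kappa N}{2\varepsilon}\ge(4\varepsilon)^{-1/u_r(y)}.$$
Here $c^\kappa=\varepsilon^{-o(1)}$. By the maximum principle, $u_r(y)\le u_R(y)/\min_{|z|=r}u_R(z)$, and the right-hand side tends to $u_R(y)$ as $r\to R$. Lemma 4.4 now gives the lower bound in (i).

For (ii) and (iii), note that $|f\circ J|\le2\varepsilon$ on the unit circle and $|f(J(\rho))|\ge1/2$. Hadamard's three-circles theorem gives, for each fixed $r\ge\rho$,
$$\max_{|\zeta|=r}|f(J(\zeta))|\ge2\varepsilon\,(4\varepsilon)^{-\log r/\log\rho}=c\,\varepsilon\,r^{n_\varepsilon}.\tag{4.4}$$
If $R\ge\rho$, we take $r=R$ and use (2.5) to get $N/\varepsilon\ge cR^{n_\varepsilon}=c\,\varepsilon^{-\chi_\infty/2}$. If $R<\rho$, the bound $N\ge|F(1)|\ge1/2$ suffices. This proves the lower bound in (ii).

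In case (iii), choose $\delta\in(0,1)$ such that $\kappa\le(1-\delta)^2n_\varepsilon$ for small $\varepsilon$. Take $Q>1$ from Lemma 4.3(ii). For $r=RQ$, the left-hand side of (4.4) is at most $Q^{(1-\delta)n_\varepsilon}N$. Hence $N/\varepsilon\ge c(RQ^\delta)^{n_\varepsilon}$, which proves (iii).

*Upper bound in (ii).* Let $d:=\kappa-2$, and let $T_\ell$ be the Chebyshev polynomial of the first kind. Define
$$F_\ell:=\frac{T_\ell(2x/b-1)}{T_\ell(2/b-1)}\quad\text{for }\ell\le d,\qquad F_\ell:=x^{\ell-d}F_d\quad\text{for }\ell>d.$$
Since $T_\ell(2/b-1)=(\rho^\ell+\rho^{-\ell})/2$, we have
$$F_\ell(1)=1,\qquad\|F_\ell\|_{[0,b]}\le2\rho^{-\min\{\ell,d\}}\,b^{(\ell-d)_+}.$$
Let $L$ be the first level at which this bound is at most $\varepsilon/2$. The assumption on $\kappa$ gives $L\le(1+o(1))n_\varepsilon$ and $(L-d)_+=o(n_\varepsilon)$.

The polynomials $P_0:=1$ and $P_\ell:=F_\ell-F_{\ell-1}$, $1\le\ell\le L$, belong to $\mathcal P_\kappa$ and sum to $F_L$. They satisfy
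$$N\le c\,\rho^{(L-d)_+}\sum_{\ell=0}^L(R/\rho)^\ell.$$
Lemma 4.1(i) gives a cost of at most $\varepsilon^{-\chi_\infty+o(1)}$. If $\kappa=\infty$ and $R<\rho$, then $N=O(1)$ and $R^L=O(\varepsilon^{-1})$, so the cost is $O(\varepsilon^{-2})$.

*Upper bound in (i).* It suffices to treat $\kappa=2$. We first construct an analytic function that nearly attains the two-constants bound.

Let $\varphi$ map $\{|z|<R\}\setminus[0,1]$ conformally onto an annulus $\{1<|w|<M\}$, with the slit corresponding to the inner circle. Then $u_R=\log|\varphi|/\log M$. Fix $1<t<|\varphi(y)|$, and let $\Gamma$ be the positively oriented curve $|\varphi|=\sqrt t$. For $z$ in the disc and outside $\Gamma$, set
$$f_n(z):=\varphi(z)^n+\frac1{2\pi i}\oint_\Gamma\frac{\varphi(\zeta)^n}{\zeta-z}\,d\zeta.$$
By Cauchy's formula, this equals the Cauchy integral of $\varphi^n$ over a circle of radius close to $R$. Hence $f_n$ extends analytically to the whole disc $|z|<R$. On the set $|\varphi|\ge t$ we have $|f_n-\varphi^n|\le ct^{n/2}$. With the maximum principle we obtain, for large $n$,
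$$\|f_n\|\le ct^n,\qquad\sup_{|z|<R}|f_n|\le cM^n,\qquad|f_n(y)|\ge\tfrac12|\varphi(y)|^n.$$

For small $\varepsilon$, let $n$ be the first integer with $2c(t/|\varphi(y)|)^n\le\varepsilon/4$, and put $f:=f_n/f_n(y)$. Replacing $f(z)$ by $\frac12\big(f(z)+\overline{f(\bar z)}\big)$, we may assume that its Taylor coefficients are real. Then
$$f(y)=1,\qquad\|f\|\le\varepsilon/4,\qquad\sup_{|z|<R}|f|\le K:=\varepsilon M^n,\qquad M^n\le c\,\varepsilon^{-\log M/\log(|\varphi(y)|/t)}.\tag{4.5}$$

Write $f(x/b)=\sum_ja_jx^j$ and $\beta_\ell:=\sum_{j\ge\ell}a_j$. Cauchy's estimate and $bR>1$ give $|\beta_\ell|\le cK(bR)^{-\ell}$. Since $\beta_0=1$, summation by parts yields
$$f(x/b)=1+\sum_{\ell\ge1}\beta_\ell\,(x^\ell-x^{\ell-1}),\qquad0\le x\le1.$$
Let $F$ be this series truncated after $\ell=L$. The truncation error on $[0,b]$ is at most $cKR^{-L}$, so we can make it at most $\varepsilon/4$ with $R^L\le cK/\varepsilon$. Then $F(1)=1$ and $\|F\|_{[0,b]}\le\varepsilon/2$. The summands belong to $\mathcal P_2$ and satisfy $N\le cK(L+1)$.

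By Lemma 4.1(i), the cost is at most $c(L+1)^2M^{2n}$, where $L=O(\log\varepsilon^{-1})$. Since $t>1$ can be arbitrarily close to one, (4.5) gives the exponent $2\log M/\log|\varphi(y)|=2/u_R(y)=\chi_2$. ∎

The condition $R\ge\rho$ in (iii) is equivalent to $bJ(R)\ge1$. In this regime the estimator in (ii) uses $(1+o(1))n_\varepsilon$ levels, and the optimal exponent requires groups of asymptotically that same size.

### 4.4. Higher-order remainders

A discretization rarely satisfies (4.1) exactly. The gap between bounded and unrestricted coupling can survive a remainder about which only the size is known.

**Proposition 4.6.** *Let $0<\eta<b$, and enlarge $\mathcal H_b$ by adding to each $Z_\ell$ an arbitrary term of $L^2$-norm at most $\eta^\ell$. Suppose that*
$$bR>1\qquad\text{and}\qquad J(R)<\frac{b(1+\eta)^2}{(b+\eta)^2}.\tag{4.6}$$
*On the enlarged class, unrestricted coupling achieves cost $O(\varepsilon^{-2})$. Every linear estimator with $\kappa=o(\log\varepsilon^{-1})$ needs cost at least $\varepsilon^{-\chi_2+o(1)}$, where $\chi_2>2$.*

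*Proof.* The lower bound is inherited from $\mathcal H_b$. For the upper bound, set
$$w(x):=\frac{b(x+\eta)^2}{(b+\eta)^2x}.$$
This function maps both the circle $|x|=\eta$ and the interval $[\eta,b]$ into $[0,1]$. By (4.6), $w(1)=J(\tilde\rho)$ for some $\tilde\rho>R$.

Expand $T_\ell(2w(x)-1)=\sum_{|j|\le\ell}a_jx^j$. Cauchy's estimate gives $|a_j|\eta^j\le1$, so the negative powers contribute at most $\ell$ in modulus for $x\ge\eta$. The polynomial part $H_\ell$ therefore satisfies
$$\|H_\ell\|_{[0,b]}\le\ell+1,\qquad\sum_{j=0}^\ell|a_j|\eta^j\le\ell+1,\qquad H_\ell(1)\ge\tilde\rho^{\,\ell}/2-\ell.$$
For large $\ell$, the model $Z[H_\ell]/H_\ell(1)$ thus has $L^2$-error at most $c\,\ell\tilde\rho^{-\ell}$, uniformly on the class, and costs at most $cR^{2\ell}$. Since $\tilde\rho>R$, MLMC applied to these models has cost $O(\varepsilon^{-2})$ by [2, Theorem 1]. ∎

For every $\eta<b$, condition (4.6) holds on a nonempty interval of values of $R$, because its last expression exceeds $J(1/b)$.

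## 5. Comparison to other linear estimators

Consider meshes of width $2^{-\ell}$ in $d$ dimensions and a solver of linear cost, so that $R=2^{d/2}$. If all convergence orders are at least $\lambda_0$, then $b=2^{-\lambda_0}$. Table 1 evaluates (4.3) in three cases.

| $d$ | $\lambda_0$ | Standard MLMC, $\chi_{\rm ML}$ | Any fixed $\kappa\ge2$, $\chi_2$ | Unrestricted, $\chi_\infty$ |
|---|---|---|---|---|
| 2 | 1/2 | 4 | ≈ 3.0 | 2 |
| 3 | 1/2 | 6 | ≈ 3.8 | 2 |
| 3 | 1/4 | 12 | ≈ 5.5 | ≈ 2.5 |

*Table 1: Exponents $\chi$ in the worst-case cost $\varepsilon^{-\chi+o(1)}$ on $\mathcal H_b$. The first row also satisfies (4.6) for a second-order remainder, that is, for $\eta=1/4$.*

The two improvements in each row have different sources. The step from $\chi_{\rm ML}$ to $\chi_2$ needs only weights on the usual MLMC differences. Weighted differences go back to Lemaire and Pagès [10], who choose the weights to cancel known powers of the mesh width. Ours are chosen to damp a continuum of powers.

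The step from $\chi_2$ to $\chi_\infty$ needs groups whose size grows with the accuracy. In particular, the Richardson extrapolation estimators of any fixed order in [14], weighted or not, cannot have an exponent below $\chi_2$ on $\mathcal H_b$.

## 6. Conclusions

For geometric costs and a random error ratio spread over $[0,b]$ with $bR>1$, a bounded coupling number worsens the asymptotic rate of the optimal linear estimator. For the mean of the finest model, under Assumption 2.1 and with real-valued sample numbers, the whole trade-off is described by the function $G$. For the mean of the limit, in the worst case over $\mathcal H_b$, no sublogarithmic coupling number has a better exponent than pairs, while a logarithmic one attains the unrestricted exponent.

Several questions remain. We have not found the exponent in Theorem 4.5 when $\kappa/n_\varepsilon$ tends to a limit in $(0,1)$, nor the smallest sufficient limit when $R<\rho$. Our lower bounds concern linear estimators only; if (4.1) is known to contain a single power, nonlinear extrapolation recovers $Z$ from three levels. Finally, we do not claim that the lognormal problem in [13, Subsection 6.3] satisfies Assumption 2.1. It would be useful to know which diffusion problems with random singular exponents do.
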